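# SHARP RATES IN MULTIDIMENSIONAL EDGE ESTIMATION OVER UNIONS OF CUBES

Claude

*Autonomous unpublished manuscript*

A regression function on $[0,1]^d$ takes two unknown values which differ by $\Delta$, and is observed at $n$ pixels with i.i.d. errors. Müller and Song (1994) estimated its edge by maximizing a weighted difference of means over unions of $m$ cubes. They proved the almost sure rate $[m\log n/(n\Delta^2)]^{1/2}$ when the true set is such a union and the errors have more than four moments. For the same estimator and any tail exponent $s>2$, we obtain a bound which is exponentially small in $n\Delta^2/m$, apart from explicit tail and remainder terms. Suppose in addition that $d\ge2$, $s\ne d$, that $n\Delta^2/m$ exceeds a constant, and that the candidate sets and their complements are connected. Then the bound improves further for short edges, and it has different forms for $s>d$ and $s<d$. Its Gaussian exponent is optimal, and its tail terms are attained for suitable candidate collections when they dominate the remainder. Finally, for a constant jump and a fixed regular edge, the maximizer over all such connected candidates, subject to an identifiability constraint, attains the rate $n^{-1/d}$ in probability for suitable $m$ if the errors satisfy an integral condition. If they do not, it misses this rate for every $m$, already for a hyperplane edge.

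*AMS Subject Classification:* Primary 62G05; Secondary 62G20, 60K35.

*Key words and phrases:* Change-point, connected set, greedy lattice animal, heavy tails, image analysis, rate of convergence, symmetric difference.

## 1. Introduction.

This article asks how accurately an edge is located when it is selected from a large collection of unions of cubes, and how small these cubes may be.

Edge estimators selected from finite collections were studied by Carlstein and Krishnamoorthy (1992), Müller and Song (1994, 1996) and Ferger (2004). Minimax rates for smooth or convex edges are due to Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995); see Kim and Ohn (2026) for a recent method. Han (2021) showed that least squares is rate optimal over classes of polynomial bracketing entropy, including non-Donsker classes, for known levels and Gaussian or binary noise. Bounds based on entropy say little if the candidates are only required to be connected, since there are then exponentially many of them. For a closely related statistic, Chitra, Ding, Lee and Raphael (2021) pointed out the lack of guarantees for connected candidates, and conjectured that exponentially large collections lead to asymptotic bias.

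We use the fixed design model

$$y_{i,n}=g(x_{i,n})+\epsilon_{i,n},\tag{1}$$

where the $x_{i,n}$ are the centers of $n$ congruent cubic pixels partitioning $[0,1]^d$. The function $g$ equals $c_1$ on a plateau set $B_n$ and $c_2$ elsewhere. Both levels are unknown, and $\Delta=c_2-c_1\neq0$ may depend on $n$. Müller and Song (1994) aggregated the pixels into $m$ cubes and assumed that $B_n$ is a union of these. For errors with $s>4$ moments, and under a growth condition which forces $m=o(n^{1-4/s})$, they showed that their estimator satisfies

$$\lambda(\hat B_n\triangle B_n)=O\big([m\log n/(n\Delta^2)]^{1/2}\big)\quad a.s.,\tag{2}$$

where $\lambda$ is Lebesgue measure.

We leave the estimator unchanged. Our starting point is that, for connected candidates, every misclassified region is attached to the true edge and carries noise of average size at least about $|\Delta|/2$. This links the problem to the greedy lattice animals of Cox, Gandolfi, Griffin and Kesten (1993), Dembo, Gandolfi and Kesten (2001) and Martin (2002). The difference is that our animals may grow from any number of points of a long edge.

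Section 2 states the improved rate and the corresponding lower bounds. Section 3 treats a fixed edge and the choice of $m$, and Section 4 gives an example. The proofs are in Section 5.

## 2. Convergence of the Edge Estimate.

Let $d\ge2$ unless stated otherwise. Partition $[0,1]^d$ into $m=M^d$ congruent cubes of $k=n/m$ pixels each. A union $A$ of cubes is called *anchored*, and $\#A$ is its number of cubes. With $\bar y(A)$ the mean of the observations in $A$, put

$$T_n(A)=[\lambda(A)\lambda(A^c)]^{1/2}\{\bar y(A^c)-\bar y(A)\},\qquad \hat B_n\in\operatorname*{argmax}_{A\in\mathcal A_n}|T_n(A)|.\tag{3}$$

Two cubes are *adjacent* if their closures meet, and connectedness refers to this relation. Sets connected through faces are thus included. An anchored set is *simple* if it and its complement are connected. Its *boundary cubes* are the cubes, on either side, which are adjacent to a cube on the other side. We use the following assumptions.

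(A1) $g=c_11_{B_n}+c_21_{B_n^c}$ with $B_n\in\mathcal A_n$.

(A2) Every $A\in\mathcal A_n$ is anchored, and $\lambda(A\cap B_n)\ge\eta$, $\lambda(A^c\cap B_n^c)\ge\eta$ for a constant $\eta>0$.

(A3) For each $n$ the errors are independent copies of a fixed variable $\epsilon$ with $E\epsilon=0$ and $0<E\epsilon^2=\sigma^2<\infty$.

(A4) $P(|\epsilon|>x)\le Kx^{-s}$ for all $x>0$, where $s>2$.

(A5) There is a nonrandom connected set $S_n$ of $L\ge1$ cubes such that $S_n\cup(A\triangle B_n)$ is connected for all $A\in\mathcal A_n$. We write $\ell=L/m$.

Condition (A2) is the identifiability constraint of Müller and Song. It amounts to a size constraint and a choice of label: $|T_n(A)|=|T_n(A^c)|$, and one of $A,A^c$ satisfies (A2) whenever $\lambda(A)$ and $\lambda(B_n)$ lie in $[\eta^{1/2},1-\eta^{1/2}]$.

Condition (A5) always holds with $\ell=1$. If all candidates are simple, it holds with $S_n$ the set of boundary cubes of $B_n$ (Lemma 5.3). The estimator does not use $S_n$.

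Define

$$\theta=\frac{|\Delta|k^{1/2}}{\sigma},\qquad q=\frac{k}{(k|\Delta|)^s}=k^{1-s/2}(\sigma\theta)^{-s}.\tag{4}$$

Here $\theta$ is the signal-to-noise ratio of a cube. Up to a constant, $q$ bounds the probability that a single error shifts the mean of a cube by $|\Delta|$. Further, let

$$\kappa=\min\Big(1,\frac{s-1}{d-1}\Big),\qquad h_n=q\ell^\kappa+q^{1/(1-\kappa)},\qquad \omega_n=\frac{\log n}{n\Delta^2}+\frac{(n\log n)^{2/s}}{n|\Delta|},\tag{5}$$

where the second term of $h_n$ is omitted if $\kappa=1$.

**THEOREM 1.** *Assume* (A1)–(A5) *with $s\ne d$, and let $0<a<1/8$. There are positive constants $\theta_0,C,c$, depending only on $a,d,s,K,\sigma,\eta$, such that for $\theta\ge\theta_0$ and $\delta\ge C(\ell e^{-a\theta^2}+h_n)$,*

$$P\{\lambda(\hat B_n\triangle B_n)>\delta\}\le Ce^{-cn\Delta^2\delta}+Cn(n|\Delta|\delta)^{-s}.\tag{6}$$

*Consequently, if $\theta\ge\theta_0$ for all large $n$,*

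$$\lambda(\hat B_n\triangle B_n)=O\big(\ell e^{-a\theta^2}+h_n+\omega_n\big)\quad a.s.\tag{7}$$

The errors for different $n$ may be arbitrarily dependent. If $s=d$, the theorem applies with any smaller exponent exceeding 2. For arbitrary candidates we obtain the following.

**COROLLARY.** *Let $d\ge1$, $0<a<1/8$, and assume* (A1)–(A4). *For every sequence $m$,*

$$\lambda(\hat B_n\triangle B_n)=O\Big(\exp\Big\{-\frac{an\Delta^2}{m\sigma^2}\Big\}+|\Delta|^{-s}\Big(\frac mn\Big)^{s-1}+\omega_n\Big)\quad a.s.\tag{8}$$

*If $s>4$ and the bound in* (2) *tends to zero, the bound in* (8) *is of strictly smaller order. If $\Delta$ is constant and $m=O(n^\beta)$ with $\beta<1-2/s$, then almost surely $\hat B_n=B_n$ for all large $n$.*

Thus, for a constant jump, the assumptions made for (2) already imply exact recovery.

Integration of (6) gives

$$E\lambda(\hat B_n\triangle B_n)\le C\Big(\ell e^{-a\theta^2}+h_n+\frac1{n\Delta^2}+\frac{n^{1/s}}{n|\Delta|}\Big).\tag{9}$$

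The next result shows that the exponent $1/8$ and the term $h_n$ cannot be improved.

**THEOREM 2.** (a) *Let the errors be normal, and let $\mathcal A_n$ consist of all anchored sets which agree with a given one outside $S_n$. With $\Phi$ the standard normal distribution function, every estimator $\tilde B$ satisfies*

$$\max_{B_n\in\mathcal A_n}E\lambda(\tilde B\triangle B_n)\ge\ell\,\Phi(-\theta/2).$$

(b) *Let the errors be symmetric with $K^{-1}x^{-s}\le P(|\epsilon|>x)\le Kx^{-s}$ for $x\ge1$, where $s>2$, $s\ne d$. Suppose that $m\to\infty$ and $\theta\ge\max(1,1/\sigma)$. Let $\ell\in[m^{-1/d},1]$ be a sequence with $n^{1-1/s}|\Delta|h_n\to\infty$. Then there are sets $B_n$ with $O(\ell m)$ boundary cubes, and collections $\mathcal A_n$ of simple sets satisfying* (A1) *and* (A2) *with $\eta=1/4$, such that for some $c>0$,*

$$\liminf_{n\to\infty}P\{\lambda(\hat B_n\triangle B_n)\ge ch_n\}\ge1/4.$$

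Part (a) is the classical bound for Hamming loss; compare Butucea, Ndaoud, Stepanova and Tsybakov (2018). The proof of (b) explains the change at $s=d$. For $s>d$, large errors matter only next to the edge, and $h_n=q\ell$. For $s<d$, they can support a connected network which spreads through the image. This network has volume of order $q^{(d-1)/(d-s)}$, however short the true edge is.

## 3. The Level of Resolution.

Now let the plateau set $B$ be fixed and not necessarily anchored. In place of (A1) and (A5) we assume:

(A6) $g=c_11_B+c_21_{B^c}$, and all candidates are simple. There are a set $B_n\in\mathcal A_n$ and a connected set $S_n$ of at most $K'm^{1-1/d}$ cubes which contains $B\triangle B_n$ and the boundary cubes of $B_n$.

Suitable sets exist for large $m$ if $B$ is an interior ball, or the region below the graph of a Lipschitz function with values in $(0,1)$. One takes for $B_n$ the cubes with center in $B$, and for $S_n$ the cubes within a fixed multiple of $m^{-1/d}$ of the edge.

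Adding the approximation error $m^{-1/d}$ to (2) gives at best the rate $[\log n/(n\Delta^2)]^{1/(d+2)}$. To reach $(n\Delta^2)^{-1/d}$ we need to keep $\theta$ bounded, and this leads to the condition

$$\int_0^\infty x^{(d-1)/(d+1)}\,P(|\epsilon|>x)^{2/(d+1)}\,dx<\infty.\tag{10}$$

**THEOREM 3.** *Assume* (A3) *and $m\to\infty$.*

(a) *Under* (A2), (A6) *and* (10), *there are constants $\theta_0,C$ such that $\theta\ge\theta_0$ implies*

$$P\{\lambda(\hat B_n\triangle B)>Cm^{-1/d}\}\to0.$$

*In particular, $\lambda(\hat B_n\triangle B)=O_P((n\Delta^2)^{-1/d})$ if $\theta$ is also bounded. If* (A4) *holds with $s>d$, then for $\theta\ge\theta_0$ also $\lambda(\hat B_n\triangle B)=O(m^{-1/d}+\omega_n)$ a.s.*

(b) *Suppose that* (10) *fails and $\Delta$ is constant. There is a set $B$ with a hyperplane edge for which the following holds. Let $B_n$ consist of the cubes with center in $B$, and let $\mathcal A_n$ consist of all simple sets satisfying* (A2) *with $\eta=1/4$. Then, however $m$ is chosen, $n^{1/d}\lambda(\hat B_n\triangle B)\to\infty$ in probability. If $k$ is bounded, $\hat B_n$ is inconsistent.*

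For a constant jump, $n^{-1/d}$ is the minimax rate for Lipschitz edges (Korostelev and Tsybakov (1993)). Theorem 3 shows that (3) attains it with unknown levels and with no smoothness constraint, perimeter constraint or penalty. It also identifies the error distributions for which this happens.

The exact criterion for linear growth of greedy lattice animals is due to Baslingker, Spivak and Virág (2026), following Ganguly, Ginsburg and Nam (2024), and (10) is a form of that criterion. Lemmas 5.6 and 5.7 are versions of its two halves, and we do not claim them as new. We prove them because we need a bound that is uniform in $k$, and animals of a particular shape.

The results concern the maximizer (3). We do not assert that the CUSP algorithm of Müller and Song finds it. Theorems 2(b) and 3(b) are statements about this estimator, not about robust alternatives. We do not determine the best $\theta_0$, and we do not claim that $\omega_n$ is sharp.

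## 4. A Two-Dimensional Example.

Let $B$ be the disc of radius $1/4$ centered in the unit square, as in Müller and Song (1994). Let $\Delta$ be constant, $E\epsilon^8<\infty$ and $m\asymp n^\beta$.

Suppose first that the true set is the anchored version $B_n$ of the disc. With $s=8$, (2) requires $\beta<1/2$ and gives $n^{-(1-\beta)/2}(\log n)^{1/2}$. The Corollary gives exact recovery for $\beta<3/4$. For $3/4\le\beta<1$ it gives

$$O\big(n^{-7(1-\beta)}+n^{-3/4}(\log n)^{1/4}\big)\quad a.s.$$

For simple candidates, Theorem 1 multiplies the first term by $\ell\asymp n^{-\beta/2}$.

For the disc itself, (2) cannot give a rate better than $n^{-1/4}$. With simple candidates and a sufficiently large fixed $k$, Theorem 3 gives $O(n^{-1/2})$ a.s.

Finally, let $P(|\epsilon|>x)\asymp x^{-2}(\log x)^{-b}$. The variance is finite for $b>1$, while (10) holds exactly for $b>3/2$. A finite variance therefore does not guarantee the rate $n^{-1/2}$ for all regular edges.

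## 5. Proofs of the Theorems.

We identify the cubes with the sites of $\{1,\dots,M\}^d\subset\mathbb Z^d$ and write $S=S_n$. The constants $C,c>0$ may change from line to line. We take $\theta\ge\max(1,1/\sigma)$, so that $q\le(\sigma\theta)^{-2}\le1$.

Let $Y_v=(\bar y(v)-c_2)/(c_1-c_2)$. Under (A1), $Y_v=1_{B_n}(v)+z_v$, where the $z_v$ are i.i.d. with mean zero and variance $\theta^{-2}$. Put $\xi_v=|z_v|$, and let $\zeta$ be the larger of the absolute values of the averages of $z$ over $B_n$ and over $B_n^c$. With covariances taken under the uniform distribution on the cubes,

$$|T_n(A)|=|\Delta||\tilde T(A)|,\qquad \tilde T(A)=\operatorname{cov}(Y,1_A)/\rho(A),\qquad\rho(A)=[\lambda(A)\lambda(A^c)]^{1/2}.$$

We use the Fuk–Nagaev inequality of Einmahl and Li (2008). Let $Z_i$ be finitely many independent centered elements of a separable Banach space, with finite moments of order $p>2$. Let $\mathcal V$ be the supremum of $\sum Ef(Z_i)^2$ over linear functionals $f$ of norm at most one. Then for $0<b<1$ and $x>0$,

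$$P\Big\{\Big\|\sum Z_i\Big\|\ge2E\Big\|\sum Z_i\Big\|+x\Big\}\le e^{-bx^2/(2\mathcal V)}+C(b,p)\,x^{-p}\sum E\|Z_i\|^p.\tag{11}$$

The first lemma is deterministic.

**LEMMA 5.1.** *Let $\zeta\le1/4$, let $A$ satisfy* (A2), *and put $D=A\triangle B_n$.*

(a) *If $|\tilde T(A)|\ge|\tilde T(B_n)|$, then*

$$\sum_{v\in D}|z_v|\ge\Big[\frac12\Big(1+\frac{\lambda(D)}{2\eta}\Big)^{-2}-2\zeta\Big]\#D.\tag{12}$$

(b) *If $A\supset B_n$, $\lambda(B_n)\ge1/2$ and $\sum_Dz_v\ge2\#D$, then $\tilde T(A)\ge|\tilde T(B_n)|+\lambda(D)$.*

PROOF. Write $Y=\mu_0+\mu1_{B_n}+\hat z$, where $\hat z$ sums to zero over $B_n$ and over $B_n^c$. Then $\mu\ge1-2\zeta$, $|\hat z_v|\le|z_v|+\zeta$ and $\tilde T(B_n)=\mu\rho(B_n)>0$. With $\Gamma=\operatorname{cov}(1_A,1_{B_n})$, the hypothesis of (a) gives

$$m^{-1}\sum_D|\hat z_v|\ge\mu\{\rho(A)\rho(B_n)-|\Gamma|\}.$$

Put $p_1=\lambda(A\cap B_n)$ and $p_0=\lambda(A^c\cap B_n^c)$. As observed by Müller and Song, $\rho(A)^2\rho(B_n)^2-\Gamma^2$ is the sum of the four triple products of the measures of the four cells determined by $A$ and $B_n$. It is therefore at least $p_0p_1\lambda(D)$. Also, by the inequality of arithmetic and geometric means,

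$$|\Gamma|\le\rho(A)\rho(B_n)\le(p_1+\lambda(D)/2)(p_0+\lambda(D)/2)\le p_0p_1(1+\lambda(D)/(2\eta))^2.$$

Hence $\rho(A)\rho(B_n)-|\Gamma|\ge\frac12\lambda(D)(1+\lambda(D)/(2\eta))^{-2}$, which proves (a).

In (b), the overall mean of $Y$ is at most $5/4$. Thus $\operatorname{cov}(Y,1_A)\ge\operatorname{cov}(Y,1_{B_n})+\frac34\lambda(D)$, and it remains to note that $\rho(A)\le\rho(B_n)\le1/2$. ∎

**LEMMA 5.2.** *Under* (A3), *for $0<b<1$, $p>2$, $j\ge1$ and $x>0$,*

$$P(|\epsilon_1+\dots+\epsilon_j|\ge x)\le Ce^{-bx^2/(2j\sigma^2)}+Cj\,E\min(1,|\epsilon|/x)^p,$$

*where $C=C(b,p)$.*

PROOF. Let $C_0$ be large. For $x\le C_0\sigma j^{1/2}$ the claim holds by the choice of $C$. Otherwise replace $\epsilon_i$ by $\epsilon_i1\{|\epsilon_i|\le x\}$, at a cost of $jP(|\epsilon|>x)$. The mean of the truncated sum is at most $j\sigma^2/x\le x/C_0^2$ in absolute value, and its mean absolute deviation is at most $x/C_0$. Now apply (11) with a constant between $b$ and $1$. ∎

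Under (A4), the choice $p=s+1$ gives

$$P(\xi_v\ge x)\le C_1e^{-b\theta^2x^2/2}+C_1qx^{-s},\qquad x>0,\tag{13}$$

and, for each fixed $\zeta_1>0$,

$$P(\zeta>\zeta_1)\le Ce^{-cn\Delta^2}+Cn(n|\Delta|)^{-s}.\tag{14}$$

Let $\mathcal D(S)$ be the collection of finite sets of sites each of whose components meets $S$ or is adjacent to $S$. Under (A5), $A\triangle B_n\in\mathcal D(S)$ for every candidate $A$.

**LEMMA 5.3.** (a) *There is $w_0=w_0(d)\in(0,1)$ such that for every finite $S$ and $0<w\le w_0$,*

$$\sum_{D\in\mathcal D(S)}w^{\#D}\le e^{Cw\#S}.$$

(b) *A connected set of $i$ sites meets at most $C(i/u+1)$ boxes of a tiling of $\mathbb Z^d$ by boxes of side $u$.*

(c) *Let $A$ and $B_n$ be simple and satisfy* (A2). *Then every component of $A\triangle B_n$ contains a boundary cube of $B_n$, and the boundary cubes of $B_n$ form a connected set.*

PROOF. By traversing a spanning tree, a connected set of $i$ sites is the range of a closed walk of $2(i-1)$ steps from any of its sites. Cutting the walk into pieces of $u$ steps gives (b). It also follows that at most $9^{di}$ such sets contain a given site. Assign to each component of $D$ a root in or adjacent to $S$. The sum in (a) is then at most $(1+\sum_{i\ge1}(9^dw)^i)^{3^d\#S}$, which proves (a).

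Since $A$ is connected and meets $B_n$, each component of $A\setminus B_n$ is adjacent to $A\cap B_n$. The same argument applies to the complements, and this gives the first claim in (c).

For the second claim we follow Timár (2013). Call an edge of the adjacency graph crossing if it joins $B_n$ to $B_n^c$. Let $F$ be the set of crossing edges within one component of the set of boundary cubes. A triangle has either no crossing edge or two with a common vertex, so it has an even number of edges in $F$. Triangles generate all cycles of the graph modulo 2, so the same holds for every cycle. If there were a second component, the connectedness of $B_n$ and $B_n^c$ would give a cycle with exactly two crossing edges, only one of them in $F$. ∎

The next lemma extends the coarse-graining argument of Cox et al. (1993) and Martin (2002) from one root to a connected set of roots.

**LEMMA 5.4.** *Mark the sites independently, each with probability at most $p$. Let $S$ be connected with $L$ sites, let $t\ge1$, and put $\Lambda=1+L/t$. If $Z(D)$ is the number of marked sites in $D$, then*

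$$E\max\{Z(D):D\in\mathcal D(S),\ \#D\le t\}\le Ct(p\Lambda)^{1/d}.$$

PROOF. We may assume $0<p\Lambda<1$. Put $u=\lfloor(p\Lambda)^{-1/d}\rfloor$. We must prove the bound $Ct/u$. By Lemma 5.3(b), for $1\le y\le t$ at most $C\Lambda ty^{d-1}$ sites lie within maximum-norm distance $y$ of $S$.

If $u\ge t$, we use that every admissible $D$ lies within distance $t$ of $S$. The expectation is at most $Cp\Lambda t^d\le C(t/u)^d\le Ct/u$.

Let $u<t$. Components with fewer than $u$ sites lie within distance $u$ of $S$, and contribute at most $Cp\Lambda tu^{d-1}\le Ct/u$. The other components together meet a set $D'$ of at most $C_2t/u$ boxes of side $u$. In the lattice of boxes, $D'\in\mathcal D(S')$, where $S'$ is the set of boxes meeting $S$, and $\#S'\le C\Lambda t/u$.

Let $Z(D')$ count the marks in these boxes. Put $\gamma=\log(e\Lambda)$ and $w=w_0e^{-e}/\Lambda$. Since $p\Lambda u^d\le1$, we have $Ee^{\gamma Z(D')}\le e^{e\#D'}$. By Lemma 5.3(a),

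$$E\max_{D'}e^{\gamma Z(D')}\le w^{-C_2t/u}\sum_{D'\in\mathcal D(S')}(we^e)^{\#D'}\le w^{-C_2t/u}e^{Ct/u}\le e^{C\gamma t/u}.$$

Jensen's inequality completes the proof. ∎

**LEMMA 5.5.** *Assume* (A3) *and* (A4) *with $s\ne d$, and let $S$ be a connected set of $\ell m$ cubes. Let $\tau>0$ and $0<a<\tau^2/2$. If $\theta$ and $\delta/(\ell e^{-a\theta^2}+h_n)$ exceed suitable constants, then*

$$P\Big\{\sum_D\xi_v\ge\tau\#D\text{ for some set of cubes }D\in\mathcal D(S)\text{ with }\#D>m\delta\Big\}$$

*is bounded by the right side of* (6).

PROOF. Choose $\beta\in(0,\tau/2)$ and $b<1$ with $b^2(\tau-2\beta)^2/2>a$. Let $\mathcal E$ be the set of $x$ at which the second term of (13) exceeds the first. Put

$$G_v=\xi_v1\{\xi_v\notin\mathcal E\},\qquad X_v=\xi_v1\{\xi_v\in\mathcal E,\ \xi_v>\beta\}.$$

We have $P(\xi_v\in\mathcal E,\xi_v>x)\le\sup\{P(\xi_v\ge y):y\in\mathcal E,\ y>x\}$, and likewise for the complement of $\mathcal E$. Therefore

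$$P(G_v>x)\le Ce^{-b\theta^2x^2/2},\qquad P(X_v>x)\le Cq\max(1,x)^{-s}.$$

Since $\xi_v\le G_v+X_v+\beta$, a set $D$ as in the lemma satisfies $\sum_DG_v\ge(\tau-2\beta)\#D$ or $\sum_DX_v\ge\beta\#D$.

*The light part.* The first inequality implies $\sum_DG_v^2\ge(\tau-2\beta)^2\#D$, and $E\exp(b^2\theta^2G_v^2/2)\le C$. For fixed $D$ and large $\theta$, its probability is thus at most $\exp\{-(a+2c)\theta^2\#D\}$. By Lemma 5.3(a), the sum over all $D$ with $\#D>m\delta$ is at most

$$\exp\{C\ell me^{-a\theta^2}-2c\theta^2m\delta\}\le e^{-c\theta^2m\delta}.$$

*The heavy part.* For $t\ge\max(1,m\delta)$, let $W_t$ be the maximum of $\sum_DX_v$ over sets of cubes $D\in\mathcal D(S)$ with $\#D\le t$. Write $X_v=\int_0^\infty1\{X_v>x\}dx$ and apply Lemma 5.4 at each level $x$, noting that $\Lambda\le(\ell+\delta)/\delta$. For $s>d$ this gives $EW_t\le Ct(q\Lambda)^{1/d}$. For $s<d$ we use Lemma 5.4 for $x\le y$ and count the marks in all $m$ cubes for $x>y$. This gives

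$$EW_t/t\le C(q\Lambda)^{1/d}y^{1-s/d}+C(q/\delta)y^{1-s}.$$

Take $y=(\ell+\delta)^{-1/(d-1)}$. In both cases we arrive at

$$EW_t/t\le C(\chi^{1/d}+\chi),\qquad\chi=q(\ell+\delta)^\kappa/\delta\le q\ell^\kappa/\delta+q\delta^{\kappa-1}.\tag{15}$$

If $\theta$ and $\delta/h_n$ are large, $\chi$ is small and $EW_t\le\beta t/20$.

Now apply (11), with $p=s+1$, to the centered coordinates of the vector $X'=(X_v1\{X_v\le t\})_v$. We use the norm $\|x\|=\max_D\sum_D|x_v|$, with $D$ as in $W_t$, on the coordinates that occur. The dual unit ball is the convex hull of the signed indicators of these sets, so $\mathcal V\le tEX_v^2\le Ctq$. Moreover $\|EX'\|\le EW_t$ and $E\|X'-EX'\|\le2EW_t$. The truncation and the moment term each cost at most $Cmqt^{-s}$. Hence

$$P(W_t\ge\beta t/2)\le e^{-ct/q}+Cmqt^{-s}\le e^{-c\theta^2t}+Cmqt^{-s}.$$

If $\sum_DX_v\ge\beta\#D$ and $t/2<\#D\le t$, then $W_t\ge\beta t/2$. Sum over those $t=2^im\delta$, $i\ge1$, which are at least one. The result follows from $m\theta^2=n\Delta^2/\sigma^2$ and $mq(m\delta)^{-s}=n(n|\Delta|\delta)^{-s}$. ∎

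PROOF OF THEOREM 1. We may assume $\delta\le1$. Let $\tau_1=\frac14(1+1/(2\eta))^{-2}$, and choose $\tau_2<1/2$ with $a<\tau_2^2/2$. Choose constants $\zeta_1\in(0,1/4]$ and $\delta_1>0$ such that for $\zeta\le\zeta_1$ the bracket in (12) is always at least $\tau_1$, and is at least $\tau_2$ when $\lambda(D)\le\delta_1$.

Let $D=\hat B_n\triangle B_n$. If $\lambda(D)>\delta$, Lemma 5.1(a) shows that one of the following occurs:

1. $\zeta>\zeta_1$;
2. $\lambda(D)>\delta_1$ and $\sum_D\xi_v\ge\tau_1\#D$;
3. $\lambda(D)>\delta$ and $\sum_D\xi_v\ge\tau_2\#D$.

The first event is bounded by (14). The second is bounded by Lemma 5.5 with $(\tau_1,\tau_1^2/4,\delta_1)$ in place of $(\tau,a,\delta)$. The lemma applies for large $\theta$, because $h_n\le2q\le2(\sigma\theta)^{-2}$. The third is bounded by Lemma 5.5 with $\tau=\tau_2$. This proves (6).

If $\delta$ is a large multiple of the bound in (7), the right side of (6) is $O(1/(n\log^2n))$. The Borel–Cantelli lemma gives (7). ∎

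PROOF OF THE COROLLARY. For $\ell=1$, replace Lemma 5.3(a) by $\sum_Dw^{\#D}\le e^{mw}$, and (15) by $EW_t\le mEX_v\le Cmq$. The proof above then gives (6) with $h_n=q$, for all $d\ge1$ and $s>2$. For $\theta<\theta_0$, (8) is trivial.

The bound in (2) equals $(\log n)^{1/2}/(\sigma\theta)$. The first two terms of (8) are $O(\theta^{-2})$, and the first term of $\omega_n$ is at most the square of the bound in (2). For $s>4$ the second term of $\omega_n$ is $o(n^{-1/2}/|\Delta|)$. This proves the comparison. Under the last hypothesis the bound in (8) is $o(1/m)$, while $m\lambda(\hat B_n\triangle B_n)$ is an integer. ∎

For the lower bounds we need some terminology. A *layer* consists of the cubes with a given first index. A *column* is the product of $\{1,\dots,M\}$ with a box in the other indices, and a *slice* is the intersection of a layer and a column. A *staircase* is a nearest-neighbor path within a slice which is monotone in each coordinate.

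A staircase meets each line parallel to the second axis in an interval. So if it avoids the wall of its column, every other cube of the slice can be joined to the wall without meeting it. In the constructions below, the walls and the cubes outside the columns lead freely to the last layer. This shows that the complements are connected.

PROOF OF THEOREM 2. (a) Give $B_n$ the uniform distribution on $\mathcal A_n$. The labels of the cubes of $S$ are then independent. For each point of such a cube, $\tilde B$ decides between two equally likely normal means which are $\theta$ standard deviations apart. It errs with probability at least $\Phi(-\theta/2)$. Integrate over $S$.

(b) Let $H$ be the union of the first $\lceil M/2\rceil$ layers. For an integer $u$ with $8\le u\le M$, take $\lfloor M/u\rfloor^{d-1}$ disjoint columns of side $u$. Consider their slices in the layers after $H$, up to layer $\lfloor3M/4\rfloor$. There are $J\asymp mu^{1-d}$ such slices, and their central cubes form a *comb* attached to $H$. We choose $u$, a radius $w$, and $B_n$ as follows.

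(i) If $s>d$, let $u=\max(8,\lceil\ell^{-1/(d-1)}\rceil)$ and $w=1$, and let $B_n$ be the union of $H$ and the comb.

(ii) If $s<d$ and $\ell\ge q^{1/(1-\kappa)}$, take the same $u$ and $B_n$, and $w=\lfloor u/4\rfloor$. Here $qu^{d-s}\le C$ and $h_n\asymp qu^{1-s}$.

(iii) If $s<d$ and $\ell<q^{1/(1-\kappa)}$, let $u=\lceil(C_3/q)^{1/(d-s)}\rceil$ with $C_3$ large, $w=\lfloor u/4\rfloor$ and $B_n=H$. Here $h_n\asymp u^{1-d}\asymp qu^{1-s}$. Since $d\ge3$ and $u^{d-1}\le C/\ell\le CM$, eventually $u\le M$.

In each case $B_n$ is simple and has $O(\ell m)$ boundary cubes.

Call a slice good if it contains a cube $v$ with $z_v>8dw$ whose maximum-norm distance from the central cube lies in $[w/2,w]$. Lévy's inequality $P(\max_i|\epsilon_i|>x)\le2P(|\sum_i\epsilon_i|>x)$ gives $P(z_v>8dw)\ge cqw^{-s}$. The number $N$ of good slices is therefore binomial $(J,p)$ with

$$p\ge c\min(1,qw^{d-1-s}).$$

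In case (iii), we take $C_3$ so large that $wp\ge2$.

Put $G=mh_n/w$. In all three cases $Jp\ge cG$ and $G\le Cmqw^{-s}$. The latter gives

$$CG^{s-1}\ge(mh_n)^s/(mq)=(n|\Delta|h_n)^s/n\to\infty.$$

Hence $N\ge Jp/2$ with probability tending to one.

In each good slice, join the first qualifying cube to the central cube by a staircase. Let $A$ be the union of $H$, the comb and these staircases, and put $D=A\setminus B_n$. Then $A$ is simple and satisfies (A2) with $\eta=1/4$. If $N\ge Jp/2$, then

$$c_0mh_n\le wN/2\le\#D\le2dwN$$

for a constant $c_0>0$. In case (iii) the upper bound uses $J\le wN$.

Condition on the indicators $1\{z_v>8dw\}$, which determine $D$. Each $z_v^-$ has conditional mean at most $2Ez_v^-\le1$. With conditional probability at least $1/2$, therefore, $\sum_Dz_v^-\le2\#D$, and then

$$\sum_Dz_v\ge8dwN-2\#D\ge2\#D.$$

Also $P(\zeta>1/4)\le C/(m\theta^2)\to0$. By Lemma 5.1(b), $|T_n(A)|>|T_n(B_n)|$ with probability at least $1/2-o(1)$. It remains to let $\mathcal A_n$ consist of $B_n$ and all simple sets which satisfy (A2) and differ from $B_n$ by measure at least $c_0h_n$. ∎

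For Theorem 3, put $r=2d/(d+1)$ and $r'=2d/(d-1)$, so that $1/r+1/r'=1$ and $1/r-1/r'=1/d$. For a tail function $F$, let $Q(u)=\inf\{x\ge0:F(x)\le u\}$. By Fubini's theorem,

$$\int_0^\infty x^{r-1}F(x)^{r/d}dx=\frac1d\int_0^1Q(u)^ru^{r/d-1}du.\tag{16}$$

The left side is the integral in (10). For any fixed $b>1$, it is finite if and only if $\sum_{j\ge1}[b^{-j/d}Q(b^{-j})]^r<\infty$.

The square-sum estimate in the next proof is in the spirit of Jones (1990).

**LEMMA 5.6.** *Let $\xi_v\ge0$, $v\in\mathbb Z^d$, be i.i.d. Let $0=x_0\le x_1\le\cdots$ satisfy $P(\xi_v>x_j)\le2^{-j}$, and put $\alpha_j=2^{-j/d}x_{j+1}$. Let $\Omega_i$ be the maximum of $\sum_D\xi_v$ over connected sets $D\ni0$ with at most $2^{i-1}$ sites. Then*

$$2^{-i}\Omega_i\le C\|\alpha\|_r+R_i,\qquad ER_i^r\le C\sum_{j\ge0}2^{-|j-di|/(2d)}\alpha_j^r,$$

*for some $R_i\ge0$, where $C=C(d)$.*

PROOF. Put $T=2^i$. Each such set is the range of a walk $\pi$ on $\{0,\dots,T\}$, with pauses allowed, such that $\pi(0)=\pi(T)=0$.

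*Geometry of a walk.* For a dyadic interval $I\subset[0,T]$ of length at least 2, let $b(I)$ be the Euclidean distance between the value of $\pi$ at the midpoint and the average of its values at the endpoints. Put $H(I)=b(I)+\max\{H(I'),H(I'')\}$, where $I',I''$ are the halves of $I$. For unit intervals put $b(I)=H(I)=1$. By induction, $\pi$ stays within $H(I)$ of its chord on $I$, and $1\le H(I)\le C|I|$.

Let $e(I)$ be the squared length of the increment of $\pi$ over $I$, divided by $|I|$. The parallelogram law gives $e(I')+e(I'')-e(I)=4b(I)^2/|I|$. Summation yields $\sum_Ib(I)^2/|I|\le CT$. Since $H(I)$ is a sum of terms $b(J)$ along a nested chain, the Cauchy–Schwarz inequality gives $H(I)^2\le4|I|^{1/2}\sum_{J\subset I}b(J)^2|J|^{-1/2}$. Hence

$$\sum_IH(I)^2/|I|\le CT.\tag{17}$$

Put $V(I)=|I|H(I)^{d-1}$. This quantity at least doubles from an interval to its parent. The intervals with $2^j<V(I)\le2^{j+1}$ therefore do not overlap; let $K_j$ be their number. We have $V(I)^{1/d}=|I|^{1/r}(H(I)^2/|I|)^{1/r'}$. Applying Hölder's inequality for each $j$, and then (17), we get

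$$\Big\{\sum_{j\ge0}(2^{j/d}K_j)^{r'}\Big\}^{1/r'}\le CT.\tag{18}$$

*Covering by tubes.* Fix $j\le di$. Starting from $[0,T]$, split an interval whenever $V(I)>2^j$. Label a split interval by the integer $\nu\ge0$ with $2^{j+\nu}<V(I)\le2^{j+\nu+1}$. For each interval in the resulting tree, record the values of $\pi$ at its endpoints, rounded to the grid of mesh $w(I)=(2^j/|I|)^{1/(d-1)}$. Call the tree with its labels and records a *sketch*. Its cost is

$$\gamma=\sum_{I\text{ split}}(1+\nu(I))=\sum_{\nu\ge0}(1+\nu)K_{j+\nu}.$$

The record of the root is fixed. For a split interval, $H(I)\le2^{\nu+1}w(I)$, and the mesh of its children lies between $w(I)$ and $2w(I)$. Given its record, the records of its children thus have at most $e^{C(1+\nu)}$ possible values. There are at most $8^\gamma$ labeled trees of cost $\gamma$, and hence at most $e^{C\gamma}$ sketches of that cost.

On a leaf $I$ we have $1\le H(I)\le w(I)\le C|I|$. The last inequality holds because the parent was split or, for the root, because $j\le di$. During $I$ the walk stays within $Cw(I)$ of the recorded segment, in a tube of at most $C|I|w(I)^{d-1}=C2^j$ sites. A sketch of cost $\gamma$ therefore determines a set of at most $C2^j(\gamma+1)$ sites which contains the walk.

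Call $v$ $j$-marked if $\xi_v>x_j$. The number $Z$ of $j$-marked sites in this set satisfies $Ee^Z\le e^{C(\gamma+1)}$. Let $Z_j^*$ be the maximum of $(Z-C_4(\gamma+1))^+$ over all sketches. For large $C_4$, summation over the sketches gives $Ee^{Z_j^*}\le2$. Every walk then visits at most

$$C_4\sum_{\nu\ge0}(1+\nu)K_{j+\nu}+C_4+Z_j^*\tag{19}$$

$j$-marked sites.

For $j>di$, let instead $Z_j^*$ be the number of $j$-marked sites in $[-T,T]^d$. Then $E(Z_j^*)^r\le E(Z_j^*)^2\le C2^{di-j}$.

*Summation over levels.* Almost surely $\xi_v\le\sum_jx_{j+1}1\{\xi_v>x_j\}$. By (18) and Hölder's inequality, the first term of (19) contributes at most

$$C\sum_{\nu\ge0}(1+\nu)2^{-\nu/d}\sum_j\alpha_j2^{(j+\nu)/d}K_{j+\nu}\le CT\|\alpha\|_r.$$

The other terms contribute at most $TR_i$, where

$$R_i=\sum_j2^{(j-di)/d}\alpha_j\big(Z_j^*+C_41\{j\le di\}\big).$$

As $1/r-1/d\ge1/(2d)$, Minkowski's inequality gives $(ER_i^r)^{1/r}\le C\sum_j2^{-|j-di|/(2d)}\alpha_j$. Jensen's inequality gives the stated form. ∎

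The next construction proceeds from coarse to fine scales, as in Ganguly, Ginsburg and Nam (2024).

**LEMMA 5.7.** *Let $z_v$, $v\in\mathbb Z^d$, be i.i.d. and centered, and let the integral* (16) *be infinite for the tail of $z_v^+$. For every $K_0$ there are an integer $R$ and a random set $\mathcal P\subset\{1,\dots,R\}\times[-CR,CR]^{d-1}$ with*

$$\#\mathcal P\le CR,\qquad E\sum_{v\in\mathcal P}z_v\ge K_0R,$$

*where $C=C(d)$. The set $\mathcal P$ is connected, contains $(1,0)$ and $(R,0)$, and meets each layer in a staircase. It depends only on the variables in this box and on independent randomization.*

PROOF. Randomizing at atoms, write $z_v^+=Q(U_v)$ with independent uniform variables $U_v$. Put $p_j=8^{-jd}$ and $\alpha_j=8^{-j}Q(p_j)$, so that $\sum\alpha_j^r=\infty$. By duality there are $\mu_1^0,\dots,\mu_J^0\ge0$ with $\sum(\mu_j^0)^{r'}\le1$ and $\sum\alpha_j\mu_j^0$ as large as we please.

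Set $\mu_0^0=1$ and $\mu_j=\max_i2^{-|i-j|}\mu_i^0$. Then $2^{-j}\le\mu_j\le1$, consecutive ratios lie in $[1/2,2]$, and $\sum\mu_j^{r'}\le C$. Define $t_j=8^j/\mu_j$ and $w_j=8^j\mu_j^{1/(d-1)}$. These satisfy

$$t_j\ge4t_{j-1},\qquad1\le w_j\le t_j,\qquad t_jw_j^{d-1}=1/p_j,\qquad(w_j/t_j)^2=\mu_j^{r'}.$$

Let $R=\lceil t_J\rceil$. We build a piecewise linear $f:[0,R]\to\mathbb R^{d-1}$ in stages $j=J,\dots,1$, starting from $f=0$. Before stage $j$ its knots are integers at least $t_j$ apart. Add knots so that all intervals have integer length in $[t_j,3t_j]$.

For each interval, inspect the sites $(u,y)$ with $u$ in its middle third and $\|y-f(u)\|_\infty\le w_j$. There are at least $c/p_j$ of them. If one has $U_v\le p_j$, select the first, and add to $f$ the tent function on this interval which has its apex at $u$ and makes $f(u)=y$. The knots are now at least $t_j/3\ge t_{j-1}$ apart. Later stages do not change $f$ at a knot, so the selected sites are distinct and lie on the final graph.

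Given the indicators $1\{U_v\le p_i\}$ for $i>j$, the events $\{U_v\le p_j\}$ are independent, with probabilities at least $p_j/2$. Stage $j$ therefore selects at least $cR/t_j$ sites on average. The expected total weight of the selected sites is at least $cR\sum\alpha_j\mu_j$.

The derivative of each tent is orthogonal to the current $f'$, which is constant on the interval. So at every stage $\int|f'|^2\le CR\sum(w_j/t_j)^2\le CR$, and hence $\int|f'|\le CR$. In layer $u$, let $\mathcal P$ be a staircase between the rounded values of $f(u-1)$ and $f(u)$. This set has the required size and shape, and contains the selected sites.

Given the $U_v$, each $z_v^-$ has mean at most $Ez_v^-/P(z_v\le0)$. The negative parts thus cost $O(R)$, with a constant not depending on $\mu$. Taking $\sum\alpha_j\mu_j$ large finishes the proof. ∎

PROOF OF THEOREM 3. Now $Y_v=1_{B_n}(v)+z_v+e_v$, where $z_v$ is the noise as before and $|e_v|\le1_S(v)$. Lemma 5.1 applies to $z_v+e_v$. The additional terms change $\zeta$ by at most $\ell/\eta\to0$, and any sum by at most $L\le K'm^{1-1/d}$.

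(a) Let $D=\hat B_n\triangle B_n$, and let $\tau_1,\zeta_1$ be as in the proof of Theorem 1. By Lemma 5.3(c), $S\cup D$ is connected. For large $m$, on the event $\zeta\le\zeta_1/2$,

$$\#D\le2K'm^{1-1/d}/\tau_1\qquad\text{or}\qquad\sum_D\xi_v\ge\tau_1\#D/2.\tag{20}$$

Under (A4) with $s>d$ we have $h_n\le\ell$. The almost sure statement then follows from (20), (14), Lemma 5.5 with $\tau=\tau_1/2$, and $\lambda(B\triangle B_n)\le\ell$.

Now assume only (10). By Chebyshev's inequality, $P(\zeta>\zeta_1/2)\to0$. Let $F(x)=P(|\epsilon|>x)$ and $\tilde F(x)=E\min(1,|\epsilon|/x)^{d+1}$. Then

$$\tilde F(x)\le C\sum_{i\ge0}2^{-i(d+1)}F(2^{-i}x).$$

Since $r/d<1$, the integral (16) is finite for $\tilde F$ as well. With $\tilde Q$ its quantile function, the sequence $\tilde\alpha_j=2^{-j/d}\tilde Q(2^{-j})$ thus has $\|\tilde\alpha\|_r<\infty$.

Lemma 5.2 gives $P(\xi_v>x)\le C_5e^{-\theta^2x^2/4}+C_5k\tilde F(\sigma\theta k^{1/2}x)$ with $C_5\ge1$. Let $i_k=\lceil\log_2(2C_5k)\rceil$. Extend the $\xi_v$ to an i.i.d. field on $\mathbb Z^d$, with the origin in $S$. Lemma 5.6 applies with

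$$x_j=\theta^{-1}\{Cj^{1/2}+\tilde Q(2^{-j-i_k})/(\sigma k^{1/2})\},\qquad j\ge1.$$

As $k^{1/d}\le k^{1/2}$,

$$\alpha_j\le C\theta^{-1}\{2^{-j/d}(j+1)^{1/2}+\tilde\alpha_{j+1+i_k}\}.$$

Hence $\|\alpha\|_r\le C/\theta$, and the tails of $\sum\alpha_j^r$ are small uniformly in $k$ and $\theta\ge1$. It follows that $\sum_{i\ge i_0}ER_i^r\to0$ uniformly as $i_0\to\infty$.

Suppose that the first alternative in (20) fails. Then $\#(S\cup D)\le2\#D$. Choose $i$ with $4\#D\le2^i<8\#D$. The second alternative gives $2^{-i}\Omega_i\ge\tau_1/16$. For large $\theta_0$ this forces $R_i\ge\tau_1/32$ for some $i$ with $2^i\ge cm^{1-1/d}$. By Markov's inequality the probability of this event tends to zero, which proves (a).

(b) One of the two tails of $\epsilon$ violates (10). Interchanging $B$ and $B^c$ changes the sign of $z_v$. We may therefore assume that this is the tail corresponding to $z_v>0$, and take

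$$B=\{x:x_1\le1/2+x_2/8\}.$$

Passing to subsequences, it suffices to treat $k\to\infty$ and constant $k$.

While $x_2$ runs through one of the $M$ grid intervals, the edge moves through an $x_1$-interval of length $1/(8M)$. For $x_1$ in the middle third of that interval, $1_B$ takes each of its values on at least a third of the $x_2$-interval. The indicator of an anchored set $A$ is constant in $x_2$ there. Hence $\lambda(A\triangle B)\ge1/(72M)=k^{1/d}n^{-1/d}/72$, which settles the case $k\to\infty$.

Let $k$ be constant. The law of $z_v$ is then fixed. Since

$$P(\epsilon_1+\dots+\epsilon_k>x)\ge P(\epsilon_1>x)P(\epsilon_2+\dots+\epsilon_k\ge0),$$

and likewise for the lower tail, Lemma 5.7 applies.

Take as many disjoint columns as possible of a fixed side of order $R$, wide enough for its box to avoid their walls. In each column, follow the central line from $B_n$ to layer $\lceil2M/3\rceil$, and continue with $\lfloor M/(13R)\rfloor$ independent copies of $\mathcal P$ placed end to end. Let $D\subset B_n^c$ be the union of these sets, and $A=B_n\cup D$.

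A cube outside $A$ in an earlier layer can be joined to layer $\lceil2M/3\rceil$ parallel to the first axis, and the staircase argument applies from there. For large $m$, the set $A$ is thus simple and contained in $\{x_1\le3/4\}$, so $A\in\mathcal A_n$.

If $J\asymp m$ is the total number of copies, then $RJ\le\#D\le C_6RJ$, with $C_6$ depending only on $d$. Choose $K_0=3C_6$. By the weak law of large numbers and $L=o(m)$, with probability tending to one $\sum_D(z_v+e_v)\ge2\#D$. Since $\lambda(B_n)\to9/16$, Lemma 5.1(b) gives $|\tilde T(\hat B_n)|\ge|\tilde T(B_n)|+c$ with probability tending to one.

On the other hand, by (A2) and the Cauchy–Schwarz inequality,

$$|\tilde T(\hat B_n)-\tilde T(B_n)|\le C\Big(m^{-1}\sum_vY_v^2\Big)^{1/2}\lambda(\hat B_n\triangle B_n)^{1/2},$$

and $m^{-1}\sum Y_v^2$ converges in probability to a finite constant. As $\lambda(B\triangle B_n)\to0$, it follows that $P\{\lambda(\hat B_n\triangle B)>c'\}\to1$ for some $c'>0$. ∎

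## REFERENCES

BASLINGKER, J., SPIVAK, D. and VIRÁG, B. (2026). Sharp integral condition for linear growth of greedy lattice animals. arXiv:2611.24341.

BUTUCEA, C., NDAOUD, M., STEPANOVA, N. A. and TSYBAKOV, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46**, 1837–1875.

CARLSTEIN, E. and KRISHNAMOORTHY, C. (1992). Boundary estimation. *J. Amer. Statist. Assoc.* **87**, 430–438.

CHITRA, U., DING, K., LEE, J. C. H. and RAPHAEL, B. J. (2021). Quantifying and reducing bias in maximum likelihood estimation of structured anomalies. *Proc. 38th Int. Conf. Machine Learning*. arXiv:2007.07878.

COX, J. T., GANDOLFI, A., GRIFFIN, P. S. and KESTEN, H. (1993). Greedy lattice animals I: Upper bounds. *Ann. Appl. Probab.* **3**, 1151–1169.

DEMBO, A., GANDOLFI, A. and KESTEN, H. (2001). Greedy lattice animals: Negative values and unconstrained maxima. *Ann. Probab.* **29**, 205–241.

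EINMAHL, U. and LI, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* **360**, 6677–6693.

FERGER, D. (2004). Boundary estimation based on set-indexed empirical processes. *J. Nonparametr. Stat.* **16**, 245–260.

GANGULY, S., GINSBURG, V. and NAM, K. (2024). Last passage percolation in hierarchical environments. arXiv:2411.08018.

HAN, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* **49**, 2642–2671.

JONES, P. W. (1990). Rectifiable sets and the traveling salesman problem. *Invent. Math.* **102**, 1–15.

KIM, K. and OHN, I. (2026). Rate-optimal neural boundary detection from unlabeled noisy images. arXiv:2606.00715.

KOROSTELEV, A. P. and TSYBAKOV, A. B. (1993). *Minimax Theory of Image Reconstruction. Lecture Notes in Statistics* **82**, Springer, New York.

MAMMEN, E. and TSYBAKOV, A. B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.* **23**, 502–524.

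MARTIN, J. B. (2002). Linear growth for greedy lattice animals. *Stochastic Process. Appl.* **98**, 43–66.

MÜLLER, H. G. and SONG, K.-S. (1994). Cube splitting in multidimensional edge estimation. In: *Change-point Problems. IMS Lecture Notes–Monograph Series* **23**, 210–223.

MÜLLER, H. G. and SONG, K.-S. (1996). A set-indexed process in a two-region image. *Stochastic Process. Appl.* **62**, 87–101.

TIMÁR, Á. (2013). Boundary-connectivity via graph theory. *Proc. Amer. Math. Soc.* **141**, 475–480.
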